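# How Much Exploration Does Q-Learning Need? A Sharp Threshold for DTR Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** The DTR bandit algorithm of Hu and Kallus learns a dynamic treatment regime (DTR) online using two $Q$-learning estimators, one fitted to a few forced rounds and one fitted to all samples. We ask what happens when the first is dropped. With one stage, the regret rate is unchanged. With $M\ge2$ stages, linear $Q$-functions and margin exponent $\alpha$, the number of forced rounds needed among the first $t$ jumps from $\log t$ to $t^{\theta_M}$, where
$$\theta_M=\frac{1+\rho+\dots+\rho^{M-2}}{1+\rho+\dots+\rho^{M-1}},\qquad \rho=1+\frac\alpha2 .$$
This exponent is sharp. Above it, $Q$-learning is consistent and its regret has the order of the number of forced rounds. Below it, there is a fixed instance with at most three features per stage on which the estimates are unbounded with positive probability and expected regret is linear. For two stages and $\alpha=1$, dropping the forced-pull estimator thus turns $\log T$ regret into $T^{2/5}$ at best. We also show that the tuning recommended in practice for the original algorithm can have linear regret.

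## 1 Introduction

Chronic conditions are treated in stages, with each decision informed by the response to the previous one. The standard way to estimate a regime of this kind is $Q$-learning: regress the outcome on the last-stage history, impute the value of the best last-stage treatment, and repeat backwards. Its obvious online version refits after every patient, follows the fitted regime, and occasionally assigns a patient a course of treatment in advance in order to explore.

Hu and Kallus (2020), who formulated this problem as the *DTR bandit*, do something more elaborate. They keep a second $Q$-learning fit based only on the forced rounds, of which there are order $q\log t$ by time $t$. This fit overrules the all-samples fit whenever it separates the arms by more than $\Delta/2$. For suitable $q$ and $\Delta$, they prove $O(\log T)$ regret with two stages and a sharp margin. Their experiments, however, improve as $\Delta$ grows, and they advise taking $\Delta$ large. This advice all but switches the second fit off. Was it ever needed, and how much exploration would replace it?

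The answer depends on the number of stages. If about $t^\theta$ of the first $t$ rounds are forced, then all-samples $Q$-learning succeeds on every instance when $\theta>\theta_M$, and it has linear regret on some instance when $\theta<\theta_M$.

| $\theta_M$ | $M=1$ | $M=2$ | $M=3$ | $M=4$ | $M\to\infty$ |
|---|---|---|---|---|---|
| $\alpha=0$ | 0 | 1/2 | 2/3 | 3/4 | 1 |
| $\alpha=1$ | 0 | 2/5 | 10/19 | 38/65 | 2/3 |
| $\alpha=2$ | 0 | 1/3 | 3/7 | 7/15 | 1/2 |

In our failing instances the model is correctly specified, and $Q$-learning on the forced rounds alone is consistent. Adding the remaining samples is what destroys consistency.

### 1.1 Related Literature

**Least Squares with Adaptive Data.** Lai and Wei (1982) showed that a single regression is consistent once the smallest eigenvalue of its design diverges faster than the logarithm of the largest, and that this condition cannot be dropped. We show that a chain of regressions can need a polynomially large eigenvalue, and we find the exponent. Chen, Lu and Song (2021) prove consistency under decaying $\epsilon$-greedy exploration with one stage. Syrgkanis and Zhan (2023) give sufficient exploration rates for reweighted multi-stage estimators computed after the experiment. Our construction uses the familiar fact that adaptive sampling corrects overestimates faster than underestimates (Denrell and March, 2001; Nie et al., 2018).

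**Contextual Bandits.** The two-estimator design is due to Goldenshluger and Zeevi (2013); see also Bastani and Bayati (2020). Lee, Hwang and Oh (2025) obtain polylogarithmic regret from forced sampling and a single estimator. Our one-stage statement is in that spirit and is included only for contrast. Slivkins, Xu and Zuo (2025) characterize when greedy algorithms fail without continued exploration. In our setting exploration never stops.

**Reinforcement Learning.** The closest analysis is that of Dann et al. (2022), who study $\epsilon$-greedy fitted $Q$-iteration on all samples. They assume Bellman completeness, keep the exploration rate fixed over time, and leave decreasing rates to future work. The DTR bandit model makes only the optimal $Q$-functions linear. Without completeness, backward regression can amplify errors exponentially in the horizon on unfavorable offline data (Wang, Foster and Kakade, 2021; Zanette, 2021). We use the same kind of amplification. Here, however, the algorithm must generate the unfavorable data itself, forever, on one fixed instance, and the horizon enters the exponent of $T$.

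Mehta and Meyn (2026) exhibit a realizable discounted problem whose projected Bellman equation has a spurious solution. That mechanism is unavailable here. With separate parameters at each stage, $Q$-learning is consistent under any fixed sampling policy with nonsingular designs. We know of no earlier sharp exploration threshold for multi-stage $Q$-learning.

### 1.2 Organization

Section 2 states the model and Section 3 the algorithm. Section 4 gives the results and Section 5 concludes. Appendices A and B reduce the upper and lower bounds to propositions, which are proved in Appendix C.

### 1.3 Notation

We write $[n]=\{1,\dots,n\}$, $\|\cdot\|$ for the Euclidean norm, $\lambda_{\min}$ for the smallest eigenvalue and $\mathbb I$ for indicators. The letters $c,C$ without subscripts denote positive constants that may change between lines. These constants, and those in $O$, $\Omega$ and $\Theta$, do not depend on time.

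## 2 The $M$-Stage DTR Bandit Problem

### 2.1 Problem Setup

In round $t$ a new unit arrives. It has potential histories $H_{t,m}(a_1,\dots,a_{m-1})$ for $m\in[M]$ and potential rewards $Y_t(a_1,\dots,a_M)$, where each $a_m\in[2]$. Units are i.i.d. A history records all the contexts and actions of the unit so far. At stage $m$ the learner sees the realized history $H_{t,m}$ and pulls an arm $A_{t,m}$. After stage $M$ it sees the realized reward $Y_t$. We omit $t$ for a generic unit.

### 2.2 $Q$-Functions and Regret

With the convention $V_{M+1}(H_{M+1})=Y$, let
$$Q_m(h,a)=\mathbb E[V_{m+1}(H_{m+1})\mid H_m=h,A_m=a],\qquad V_m(h)=\max_aQ_m(h,a).$$
The *gap* at $h$ is $\Gamma_m(h)=|Q_m(h,1)-Q_m(h,2)|$. Let $H_m^*,A_m^*$ be the histories and actions under a fixed optimal regime. By telescoping, the expected regret against that regime is
$$R_T=\sum_{t\le T}\sum_{m\le M}\mathbb E\big[V_m(H_{t,m})-Q_m(H_{t,m},A_{t,m})\big].$$

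### 2.3 Assumptions

**Assumption 1 (Linear $Q$-Functions).** There are known bounded maps $\psi_m$ into $\mathbb R^{d_m}$ with $Q_m(h,a)=\beta_{a,m}^\top\psi_m(h)$. Given $(H_m,A_m)$, the residual $\eta_m=V_{m+1}(H_{m+1})-Q_m(H_m,A_m)$ is sub-Gaussian with a fixed parameter.

**Assumption 2 (Margin Condition).** For some $\alpha\ge0$ and $\gamma>0$, and for all $m$, all $a_1,\dots,a_{m-1}$ and all $\kappa>0$,
$$\mathbb P\big(\Gamma_m(H_m(a_1,\dots,a_{m-1}))\le\kappa\big)\le\gamma\kappa^\alpha .$$

**Assumption 3 (Positive-Definiteness).** For some $\Delta_0,\phi>0$ and all $a,m$,
$$\lambda_{\min}\Big(\mathbb E\big[\psi_m(H_m^*)\psi_m(H_m^*)^\top\,\mathbb I\{A_m^*=a,\ \Gamma_l(H_l^*)>\Delta_0\text{ for all }l\le m\}\big]\Big)\ge\phi .$$

For $M=2$ and $\alpha>0$ these are the assumptions of Hu and Kallus, with two differences. They require independent residuals, and they exempt exact ties from the margin condition. Instances with ties are covered here by $\alpha=0$. Our two-stage counterexamples satisfy both versions of the assumptions.

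## 3 Algorithm

### 3.1 All-Samples Estimators

After round $t$, we go through $m=M,\dots,1$. For each arm $a$, we let $\hat\beta_{a,m}(t)$ be the least squares coefficient of $\hat V_{t,m+1}(H_{j,m+1})$ on $\psi_m(H_{j,m})$, over all $j\le t$ with $A_{j,m}=a$. Here
$$\hat Q_{t,m}(h,a)=\hat\beta_{a,m}(t)^\top\psi_m(h),\qquad \hat V_{t,m}(h)=\max_a\hat Q_{t,m}(h,a),$$
and the response at stage $M$ is $Y_j$. We write $\hat\Sigma_{a,m}(t)$ for the unnormalized design matrix. Ties and singular designs may be resolved arbitrarily.

### 3.2 Running the Algorithm

A *schedule* designates some rounds as *forced* and prescribes a sequence in $[2]^M$ for each of them. It may be random, but it is independent of the units. The other rounds are *greedy*.

> **Algorithm 1 (All-Samples $Q$-Learning).** For $t=1,2,\dots$:
> 1. If $t$ is forced, pull the prescribed arms.
> 2. Otherwise, pull $A_{t,m}\in\arg\max_a\hat Q_{t-1,m}(H_{t,m},a)$ for $m=1,\dots,M$.
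> 3. Recompute the estimators.

Let $N(t)$ be the number of forced rounds up to $t$. Let $N_{\min}(t)$ be the smallest number of these rounds assigned to any one sequence.

**Definition 1.** A schedule has *order* $\theta\in[0,1)$ if $N_{\min}(t)\to\infty$ almost surely and, for all $\nu,p>0$,
$$\mathbb P\big(t^{\theta-\nu}\le N_{\min}(t)\le N(t)\le t^{\theta+\nu}\big)=1-O(t^{-p}).$$

The schedule of Hu and Kallus has order $0$, and with it Algorithm 1 is their algorithm at $\Delta=\infty$. For $\theta>0$, an example is the $\epsilon_t$-greedy rule that randomizes the whole course of treatment uniformly with probability $\epsilon_t=t^{\theta-1}$.

### 3.3 Explaining the Threshold

We first give informal intuition. With $N$ forced rounds, the last-stage error can be as large as $\varepsilon_M=N^{-1/2}$ in a direction that greedy rounds do not explore. Suppose an arm is underestimated by $\varepsilon_m$ at stage $m$. About $t\varepsilon_m^\alpha$ units have a gap below $\varepsilon_m$. They are denied that arm, so they do not correct the error, and their imputed values are too low by about $\varepsilon_m$. A regression with smallest eigenvalue $N$ can turn these biases into the error
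$$\varepsilon_{m-1}=\big(t\,\varepsilon_m^{2+\alpha}/N\big)^{1/2}.$$
Iterating with $N=t^\theta$ gives $\varepsilon_1\to0$ exactly when $\theta>\theta_M$.

It is not clear that any fixed instance can sustain this worst case. As $\varepsilon_m$ shrinks, each near-tie is eventually resolved. Its units then receive the neglected arm, and data in the missing direction arrive at a linear rate. A counterexample therefore needs near-ties at all scales, and it must stop sending units to each scale before that scale is resolved.

In our construction the error itself does this. One first-stage coefficient diverges at a polynomial rate, and it serves as a clock that closes the route to each scale at the right time.

## 4 Theoretical Guarantees

Let $\theta_M$ be as in the abstract, with $\theta_1=0$.

**Theorem 1.** *Suppose Assumptions 1–3 hold and the schedule has order $\theta>\theta_M$. Then under Algorithm 1, $\hat\beta_{a,m}(t)\to\beta_{a,m}$ almost surely, and*
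$$R_T=O\Big(\mathbb E N(T)+\sum_{t\le T}t^{-(1+\alpha)/2}\Big).$$
*For $M=1$, the same holds for any deterministic schedule with $N(t)=o(t)$ and $N_{\min}(t)\ge q\log t$ eventually, where $q$ is a large enough constant depending on the instance.*

**Theorem 2.** *Let $M\ge2$, $\alpha\ge0$ and $0\le\theta<\theta_M$. There is an instance satisfying Assumptions 1–3, with bounded rewards and all $d_m\le3$, that has an initial context $h$ of positive probability with $Q_1(h,1)-Q_1(h,2)=1$ and the following property. Under Algorithm 1 with any schedule of order $\theta$, with positive probability:*

1. *$\limsup_t\|\hat\beta_{1,1}(t)\|=\infty$, and*
2. *arm 1 is pulled at $h$ in only $o(T)$ of the first $T$ rounds.*

*In particular, $R_T=\Omega(T)$.*

By Assumption 3, each forced round has expected regret bounded away from zero. Also $\theta_M\ge2/(4+\alpha)\ge(1-\alpha)/2$ for $M\ge2$. So for $M\ge2$, Theorem 1 gives $R_T=\Theta(\mathbb EN(T))=T^{\theta+o(1)}$. The two theorems therefore identify $\theta_M$ as the infimum of the regret exponents that these schedules can guarantee.

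For example, take $\alpha=1$. The rate $\epsilon_t=t^{-1/2}$ is safe with two stages and unsafe with three. The rate $t^{-1/3}$ is the fastest-decaying power that is safe for every number of stages.

The failure does not require $\Delta$ to be infinite.

**Corollary 1.** *For every $\alpha>0$ there are a two-stage instance satisfying the assumptions of Hu and Kallus and a finite $\bar\Delta$ such that their algorithm has $R_T=\Omega(T)$ for every $q\ge1$ and all $\Delta_1,\Delta_2\ge\bar\Delta$.*

This does not contradict their theorem, which takes $\Delta_1,\Delta_2$ small enough for Assumption 3 to hold. It shows that some upper limit on these parameters is essential, and that no choice of $q$ can compensate for exceeding $\bar\Delta$.

## 5 Conclusions and Future Directions

A forced-pull estimator is optional in a contextual bandit. In a DTR bandit it replaces a polynomial amount of scheduled exploration, and we have found that amount for every number of stages and every margin exponent.

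Our results are asymptotic and worst-case. The counterexample has countably many contexts, and the failure probability that we prove is very small. We make no claim about how often the failure occurs in applications. We leave open the critical order $\theta=\theta_M$ and irregular schedules that have no order. We also leave open norm-constrained least squares, since our clock needs an unbounded coefficient.

# Appendices

## A Regret Upper Bound Analysis

Call a sequence of events *negligible* if its probability is $O(t^{-p})$ for every $p$. Write $X_t\prec t^a$ if $\{X_t>t^{a+\nu}\}$ is negligible for every $\nu>0$. Define the uniform error and the in-sample error by
$$E_m(t)=\sup_{h,a}|\hat Q_{t,m}(h,a)-Q_m(h,a)|,\qquad D_m(t)=\sum_{j\le t}(\hat Q_{t,m}-Q_m)^2(H_{j,m},A_{j,m}).$$

We use two standard inequalities.

- *Matrix Chernoff* (Tropp, 2015, Theorem 5.1.1). Let $S$ be a sum of independent positive semidefinite $d\times d$ matrices of norm at most $L$, with $\lambda_{\min}(\mathbb ES)\ge\mu$. Then $\mathbb P(\lambda_{\min}(S)\le\mu/2)\le de^{-\mu/(8L)}$.
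- *Self-normalized bound* (Abbasi-Yadkori et al., 2011, Theorem 1). Let $\psi_j$ be bounded and predictable, and let $\eta_j$ be conditionally sub-Gaussian. Put $U=\sum_{j\le t}\psi_j\eta_j$. For $t\ge2$, with probability at least $1-\delta$, we have $U^\top(I+\sum_{j\le t}\psi_j\psi_j^\top)^{-1}U\le C\log(t/\delta)$.

### A.1 Propagation of Errors

**Proposition 1.** *Under Assumptions 1–3 and a schedule of order $\theta>0$, we have $E_m(t)^2\le CD_m(t)/\min_a\lambda_{\min}(\hat\Sigma_{a,m}(t))$, together with $1/\lambda_{\min}(\hat\Sigma_{a,m}(t))\prec t^{-\theta}$ and $D_M(t)\prec1$.*

**Proposition 2.** *Under the same conditions, let $m\ge2$ and suppose $D_m(t)\prec t^{\theta-2z}$ with $0<z\le\theta/2$. Then $D_{m-1}(t)\prec t^{\theta-2z'}$, where $z'=\min\{z,\ \rho z-(1-\theta)/2\}$.*

### A.2 Proof of Theorem 1

Start from $z=\theta/2$ at stage $M$. If $\rho z-(1-\theta)/2\ge z$, the exponent never changes. Otherwise it decreases at every stage and ends at
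$$\tfrac12\big[\theta\rho^{M-1}-(1-\theta)(1+\rho+\dots+\rho^{M-2})\big],$$
which is positive because $\theta>\theta_M$. In both cases $\max_mE_m(t)\prec t^{-z}$ for some $z>0$. The same bound holds for the coefficient errors, so Borel–Cantelli gives consistency.

Outside a negligible event, $N(t)\le t/4$ and every estimate used in the rounds $(t/2,t]$ has uniform error at most $\Delta_0/2$. In the greedy rounds of this window, a unit follows its optimal path for as long as the gaps on that path exceed $\Delta_0$. The optimal paths are i.i.d. and independent of the schedule. By Assumption 3 and matrix Chernoff, the event
$$\mathcal M_t=\{\lambda_{\min}(\hat\Sigma_{a,m}(t))\ge\phi t/8\text{ for all }a,m\}$$
therefore has a negligible complement.

On $\mathcal M_t$, with $E_{M+1}=0$, the normal equations give
$$E_m(t)\le \frac Ct\max_a\Big\|\sum_{j\le t}\psi_m(H_{j,m})\eta_{j,m}\mathbb I\{A_{j,m}=a\}\Big\|+CE_{m+1}(t).$$
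These sums are martingales with sub-Gaussian increments. Hence $\mathbb E[E_m(t)^{1+\alpha}\mathbb I(\mathcal M_t)]=O(t^{-(1+\alpha)/2})$.

A greedy round $t+1$ errs at stage $m$ only if its gap there is at most $2E_m(t)$. By Assumption 2 and a union bound over action sequences, its conditional regret is at most $C\sum_mE_m(t)^{1+\alpha}$. Every round has bounded regret, so summing over $t$ proves the bound.

For the last claim, let $M=1$. The proof of Proposition 1 shows that for large $q$, with probability $1-O(t^{-3})$, both eigenvalues are at least $\phi q(\log t)/2$ and $D_1(t)\le C\log t$. Here $C$ does not depend on $q$, so $E_1(t)\le\Delta_0/2$ if $q$ is large. The argument above then gives $\mathbb P(\mathcal M_t^c)=O(t^{-2})$, which suffices for both conclusions. ∎

## B Regret Lower Bound Analysis

We assume that $\theta>0$ or $M=2$. The remaining case is handled in Section B.5.

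### B.1 Choice of Exponents

Let $\chi=(\theta/2)/\sum_{j=1}^{M-1}\rho^{-j}$. The condition $\theta<\theta_M$ is equivalent to $\chi<(1-\theta)/2$. Fix $\tau_0$ with $0<\tau_0<\min\{(1-\theta)/4,\ (1-\theta)/2-\chi\}$. Set
$$c_1=-\tau_0,\qquad c_m=\chi\sum_{j=1}^{m-1}\rho^{-j},\qquad \lambda_m=c_m-c_{m-1}\qquad(2\le m\le M).$$
Then $c_M=\theta/2$ and $\lambda_m>0$. Moreover,
$$2\lambda_m+\alpha c_m=2(\rho c_m-c_{m-1})\le2(\chi+\tau_0)<1-\theta .$$

For $m\ge2$, put $b_m=c_m+(2(M-m)+1)\sigma$. Here $\sigma>0$ is chosen so small that, for all $m\ge2$,
$$\min\{\lambda_m,\tau_0\}>2M\sigma,\qquad \theta+2\lambda_m+\alpha(b_m+2\sigma)<1. \tag{1}$$
Direct calculation gives
$$\tau:=\lambda_2-\sigma-b_2\in(0,\tau_0),\qquad \lambda_m-\sigma-b_m=\sigma-b_{m-1}\ \text{ and }\ b_{m-1}<c_m\quad(m\ge3). \tag{2}$$

### B.2 The Instance

At every stage the features are $(u,w,v)\in\mathbb R^3$, and the parameters are $\beta_{1,m}=(0,0,2)$ and $\beta_{2,m}=(-1,0,1)$. Each state is either *active*, written $\langle u,w\rangle=(u,w,0)$, or *settled*, written $[v]=(0,0,v)$. Transitions are deterministic given the unit's type.

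| State | $Q(\cdot,1)$ | $Q(\cdot,2)$ | After arm 1 | After arm 2 |
|---|---|---|---|---|
| $\langle u,w\rangle$, $u>0$ | $0$ | $-u$ | next state on the unit's route | $[-u]$ |
| $\langle-1,w\rangle$, $w\in\{0,1\}$ | $0$ | $1$ | $\langle1,w\rangle$ | $\langle-1,w\rangle$ |
| $[v]$, $v<0$ | $2v$ | $v$ | $[2v]$ | $[v]$ |
| $[1]$ | $2$ | $1$ | $[1]$ | $\langle-1,0\rangle$ |

Routes consist of active states with $u>0$, which have value $0$. So each successor has exactly the listed value. The reward is
$$Y=Q_M(H_M,A_M)+\xi\,\mathbb I\{A_1=\dots=A_M=1\},$$
where $\xi$ is uniform on $\{-\frac12,0,\frac12\}$ and independent of everything else.

There are six *basic types*, named by their initial states. The *anchor* $\langle1,0\rangle$ has probability $1/2$. The *responder* $\langle1,1\rangle$ and the types $\langle-1,0\rangle$, $\langle-1,1\rangle$, $[1]$ and $[-1]$ each have probability $1/20$. A basic unit at $\langle1,w\rangle$ stays there under arm 1.

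The other types are indexed by a stage $k\in\{2,\dots,M\}$ and a *scale* $s\in\{2,4,8,\dots\}$. Define
$$p_{k,s}=p_0\,s^{\theta+2\lambda_k-1},\qquad g_{k,s}=s^{-b_k},\qquad w_{k,s}=s^{-\lambda_k-\sigma},$$
where $p_0$ makes the $p_{k,s}$ sum to $1/4$. Type $(k,s)$ has probability $p_{k,s}$ and the following route.

| Stage | State |
|---|---|
| $1$ | the *gate* $\langle s^{-b_k-2\sigma},\ s^{-b_k-2\sigma-\tau}\rangle$ |
| $2,\dots,k-2$ | $\langle1,0\rangle$ |
| $k-1$, if $k\ge3$ | the *lever* $\langle w_{k,s},w_{k,s}\rangle$ |
| $k$ | the *near-tie* $\langle g_{k,s},1\rangle$ |
| $k+1,\dots,M$ | $\langle1,1\rangle$ |

By (2), the state just before the near-tie has $w=w_{k,s}$ for $k=2$ as well. For $k\ge3$ the gate has $w\le w_{k,s}$, because $b_k>\lambda_k$.

Assumption 1 holds, and for each action sequence the residuals are independent of everything else. Assumption 3 holds with $\Delta_0=1/2$. Indeed, under the optimal regime each basic type stays in its initial state with gap 1, and each arm is optimal at three linearly independent basic states.

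For Assumption 2, note that basic types meet only gaps of at least 1. Type $(k,s)$ meets only gaps of at least $s^{-b_k-2\sigma}$. By (1), the geometric sum of $p_{k,s}$ over the scales with $s^{-b_k-2\sigma}\le\kappa$ is $O(\kappa^\alpha)$.

### B.3 An Event of Positive Probability

We condition on the schedule. Almost every realization has $N(t)=t^{\theta+o(1)}$ and $N_{\min}(t)=t^{\theta+o(1)}\to\infty$.

We choose constants in the following order. First we take $\zeta>0$ small, depending only on the instance, and set $\nu=\zeta^2$. Then we take a large integer $t_1$, and finally a much larger integer $t_0$. Let $T_k=2^{M-k}t_0$ for $k\in[M]$. Let $\mathcal I$ be the event that:

- $\xi_j=0$ for all $j\le t_0$, and every greedy round $j\le t_0$ has an anchor;
- no greedy round $j\in(t_0,T_1]$ has type $\langle1,1\rangle$, type $\langle-1,1\rangle$, or a type $(k,s)$ with $s<t_0$ or $j\le T_k$.

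This event concerns finitely many rounds and has positive probability. It introduces the near-ties one stage at a time, starting from the last stage.

A round $j>t_0$ is a *step* if all its actions are 1 and its last-stage state has $w=1$. Let $n(t)$ be the number of steps up to $t$. Whether a round is a step is decided before its noise is seen. We may therefore draw the noises of successive steps from a separate i.i.d. sequence. Let $Z_n$ be its partial sums, and define
$$n_0=\lceil t_0^{\theta+\nu}\rceil,\qquad \mathcal P=\{i\ge n_0:Z_i\le-\sqrt i\}.$$

**Proposition 3.** *There is a constant $C_\nu$ such that, for $t_1$ and then $t_0$ large enough, the following hold together with probability at least $1/2$ given $\mathcal I$.*

- **(G1)** *The forced rounds up to $t_1$ make all designs nonsingular. For $t\ge t_1$, we have $N(t)\le t^{\theta+\nu}$, and at least $t^{\theta-\nu}$ forced rounds up to $t$ give arm 1 to a responder at every stage.*
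- **(G2)** *For $t\ge t_0$, at least $t/4$ greedy rounds in $(t_1,t]$ have anchors.*
- **(G3)** *For all $k,s,t$, at most $C_\nu s^\nu p_{k,s}t$ rounds up to $t$ have type $(k,s)$. If $t\ge T_{k-1}$ and $t\le s\le2t^{1+\sqrt\zeta}$, at least $p_{k,s}t/8$ greedy rounds in $(t/2,t]$ have that type.*
- **(G4)** *For $t\ge t_0$, we have $|\sum_{j\le t}u_{j,M}\,\eta_{j,M}|\le t^{1/2+\nu}$, where $u_{j,M}$ is the last-stage $u$-coordinate. For $n\ge n_0$, we have $\max_{i\le n}|Z_i|\le n^{1/2+\nu}$ and $\#\{i<n:Z_i\le-\sqrt i\}\ge n^{1/(1+\nu)}$.*

Let $\mathcal G$ be the intersection of $\mathcal I$ with (G1)–(G4). On $\mathcal G$, the induction below is deterministic.

### B.4 Behavior of the All-Samples Estimators

The designs are block diagonal, so active and settled samples are fitted separately. Let $(x_m,e_m)$ be the fitted arm-1 coefficients of $(u,w)$ at stage $m$. Their true values are zero. All quantities are evaluated after round $t$ unless another time is shown.

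Call a stage $k\ge2$ *low* if $e_k\le-\frac12t^{-(1-\zeta)b_k}$. We prove the following for all $t\ge t_0$ by induction.

- **(P1)** All arm-2 estimates are exact, $|x_m|\le1/2$ for all $m$, and $|x_m|+|e_m|<1$ for $m\ge2$.
- **(P2)** $e_1>-\frac12t^{\tau(1+\sqrt\zeta)}$.
- **(P3)** If $t\ge T_1$ and some stage is low, then $e_1<-2t^{\tau(1-\zeta)}$.
- **(P4)** If $n(t)\in\mathcal P$ and round $t+1$ is greedy, then round $t+1$ is not a step.

Under (P1), a greedy decision at $\langle u,w\rangle$ compares $x_mu+e_mw$ with $-u$. This gives three rules.

- **(a)** Arm 1 is pulled at $\langle1,0\rangle$ in every stage. In stages $m\ge2$, arm 1 is pulled at levers and at $\langle1,1\rangle$, and arm 2 is pulled at $\langle-1,w\rangle$.
- **(b)** A gate of scale $s$ gets arm 1 if $e_1>-s^\tau/2$, and arm 2 if $e_1<-3s^\tau/2$.
- **(c)** A near-tie gets arm 1 if $e_k>-g_{k,s}/2$, and arm 2 if $e_k<-3g_{k,s}/2$.

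Thus (P2) keeps the gates of large scale open, and (P3) closes those of small scale.

Call a round *exceptional* if it is forced or pulls arm 1 at a state with $w=1$. Otherwise call it *ordinary*. We count the following over the rounds up to $t$:

- $K$ is the number of exceptional rounds.
- $L_{k,s}$ is the number of rounds of type $(k,s)$ that reach the near-tie.
- $L^\circ_{k,s}$ is the number of ordinary rounds of type $(k,s)$ that pull arm 1 at the gate.
- $W_m$ is the sum of $w^2$ over the arm-1 samples at stage $m$.

We write $f\lesssim g$ if $f\le t^{C\zeta}g$ for all $t\ge t_0$, with $C$ depending only on the instance. Constant factors that depend on $\zeta$ are absorbed by taking $t_0$ large.

In Propositions 4–6, assume that $\mathcal G$ occurs, that $t\ge t_0$, and that (P1)–(P4) hold at all times in $[t_0,t)$.

**Proposition 4.** *At least $t/4$ anchors have received arm 1 at every stage, and $K\le t^{\theta+3\nu}$. Moreover,*
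$$t^{\theta-\nu}\le W_m\le K+\sum_{k,s}L^\circ_{k,s}w_{k,s}^2\le t^{\theta+4\nu}, \tag{3}$$
$$\sum_sL^\circ_{k,s}\,s^{a-2\lambda_k}\lesssim t^{\theta+a}\qquad\text{for }a\in\{\tau,2\lambda_k\}. \tag{4}$$

**Proposition 5.** *Property (P1) holds at time $t$, and*
$$e_M=\frac{Z_{n(t)}}{W_M}+r_M,\qquad e_{k-1}=\frac1{W_{k-1}}\sum_sL_{k,s}\,w_{k,s}\max\{e_k,-g_{k,s}\}+r_{k-1}\quad(2\le k\le M). \tag{5}$$
*Here $|r_M|\lesssim t^{-1/2}$, $|r_1|\lesssim1$, and $|r_{k-1}|\lesssim t^{-c_k}$ for $k\ge3$.*

**Proposition 6.** *Properties (P2)–(P4) hold at time $t$.*

### B.5 Proofs of Theorem 2 and Corollary 1

The induction hypothesis is empty at $t=t_0$, so on $\mathcal G$ the propositions hold for all $t\ge t_0$. Let $h$ be the responder's initial context. Arm 1 is pulled at $h$ only in exceptional rounds, and $K(T)=o(T)$. Responders make up a fraction $1/20$ of the units, and giving one of them arm 2 costs 1. Fatou's lemma now gives $R_T=\Omega(T)$.

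Almost surely $n(t)\to\infty$, because infinitely many forced rounds are steps. Since $n(t)$ has increments of at most one and $\mathcal P$ is infinite, $n(t)\in\mathcal P$ infinitely often. At such times stage $M$ is low, by Step II in the proof of Proposition 6. So (P3) shows that $e_1$ is unbounded.

It remains to treat $\theta=0$ with $M>2$. Take the two-stage instance, regard its reward as *pending*, and append stages as follows. A unit with pending reward $y$ shows the features $(y-z_+,z)$, where $z$ is a fresh fair sign and $z_+=\max\{z,0\}$. Its pending reward becomes $y-z_+$ under arm 1 and $y-z_++z$ under arm 2. The pending reward is paid at the end.

Each appended stage is linear, with value $y$, gap 1 and zero residual. Assumption 3 holds there because $y$ differs across the basic types. Once these designs are nonsingular, which we include in (G1), the appended stages are fitted exactly. The first two stages then behave as before. This proves Theorem 2. ∎

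For Corollary 1, use the instance with $M=2$ and $\theta=0$. The schedule of Hu and Kallus eventually satisfies $N(t)\le8N_{\min}(t)$. Apply the strong law to the batches in the proof of Proposition 1. It lets us add to (G1) that every forced-pull design has smallest eigenvalue at least $\phi N(t)/16$ for $t\ge t_1$.

A forced-pull regression with responses bounded by $B$ then has coefficient norm at most $4B/\sqrt\phi$. Applying this to stage 2 and then to stage 1 bounds all forced-pull $Q$-estimates by a constant independent of $q$. For large $\bar\Delta$, these estimates never overrule the all-samples estimates after round $t_1$. The proof of Theorem 2 uses nothing about the greedy decisions up to $t_1$, so it applies unchanged. ∎

## C Omitted Proofs

### C.1 Proofs for Appendix A

**Proof of Proposition 1.** The first inequality holds because the features are bounded and
$$D_m=\sum_a(\hat\beta_{a,m}-\beta_{a,m})^\top\hat\Sigma_{a,m}(\hat\beta_{a,m}-\beta_{a,m}).$$

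Condition on the schedule. For $i\le N_{\min}(t)$, let batch $i$ consist of the $i$th forced round of each sequence. The batches are i.i.d. Since $H_m^*$ is one of the potential histories, Assumption 3 shows that each batch contributes at least $\phi I$ to $\hat\Sigma_{a,m}$ in expectation. By matrix Chernoff, $\lambda_{\min}(\hat\Sigma_{a,m}(t))\ge\phi N_{\min}(t)/2$ except with probability $d_me^{-cN_{\min}(t)}$.

Let $\delta_{j,m}=(\hat V_{t,m}-V_m)(H_{j,m})$, with $\delta_{j,M+1}=0$. The vector of fitted errors at stage $m$ is an orthogonal projection of $(\eta_{j,m}+\delta_{j,m+1})_{j\le t}$. When $\lambda_{\min}(\hat\Sigma)\ge1$, we have $\hat\Sigma^{-1}\preceq2(I+\hat\Sigma)^{-1}$. The self-normalized bound therefore gives, for every $p$ and with probability $1-O(t^{-p})$,
$$D_m(t)\le C_p\log t+2\sum_{j\le t}\delta_{j,m+1}^2. \tag{6}$$
Taking $m=M$ finishes the proof. ∎

**Proof of Proposition 2.** By Proposition 1, $E_m(t)\prec t^{-z}$. Fix $\nu\in(0,\theta)$. Outside a negligible event, $E_m(i)\le t^\nu i^{-z}$ for all $i\in[t^\nu,t]$. Call a round $j\le t$ *risky* if it is forced, if $j\le t^\nu+1$, or if
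$$\Gamma_m(H_{j,m})\le2t^\nu(j-1)^{-z}.$$

In any other round, the gap exceeds both $2E_m(j-1)$ and $2E_m(t)$. The arm that was pulled is then optimal for both $Q_m$ and $\hat Q_{t,m}$. Hence $\delta_{j,m}=(\hat Q_{t,m}-Q_m)(H_{j,m},A_{j,m})$, and these rounds contribute at most $D_m(t)$ to $\sum_j\delta_{j,m}^2$. Each risky round contributes at most $E_m(t)^2$.

Given the schedule and the past, the displayed inequality has probability at most $Ct^{\alpha\nu}j^{-\alpha z}$. By the Chernoff bound for adapted indicators, outside a negligible event there are at most $t^{C\nu}(t^\theta+t^{1-\alpha z})$ risky rounds. Since $\nu$ is arbitrary, (6) gives
$$D_{m-1}(t)\prec t^{\max\{\theta-2z,\ 1-(2+\alpha)z\}}=t^{\theta-2z'}.\qquad∎$$

### C.2 Proofs for Appendix B

**Proof of Proposition 3.** Given $\mathcal I$, the types remain independent, and forced rounds keep their original law. In a greedy round after $t_0$, each permitted type has between one and two times its original probability.

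For large $t_1$, (G1) holds with probability close to one by the strong law and Assumption 3. For large $t_0$, so do (G2) and the lower bound in (G3), by Chernoff and union bounds. In the latter case the expected count is at least $ct^{\theta+2\lambda_k-\sqrt\zeta}$, and each $t$ involves $O(\log t)$ scales.

For the upper bound in (G3), dominate the arrivals by i.i.d. Bernoulli variables of mean $2p_{k,s}$. The maximal inequality for averages of nonnegative i.i.d. variables bounds the probability of a violation at any $t$ by $2/(C_\nu s^\nu)$. The sum over $k$ and $s$ is small when $C_\nu$ is large.

The first two bounds in (G4) follow from Azuma's inequality. For the last, it suffices to show that almost surely
$$\#\{i<n:Z_i\le-\sqrt i\}=n^{1-o(1)}.$$
This is a variant of the occupation-time results of Chung and Erdős (1952), and we give a direct proof. Let $m_l=2^{l^2}$, and let $B_l$ be the event that $Z_i-Z_{2m_{l-1}}\le-3\sqrt{m_l}$ for all $i\in[m_l,2m_l]$. These events are independent, and by Donsker's theorem their probabilities have a positive limit.

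By Borel–Cantelli, for all large $l$ some $B_{l'}$ with $l-\sqrt l\le l'\le l$ occurs. By Chebyshev's inequality and Borel–Cantelli, $|Z_{2m_{l-1}}|\le\sqrt{m_l}$ for all large $l$. Hence $Z_i\le-\sqrt i$ throughout $[m_{l'},2m_{l'}]$. For $2m_l<n\le2m_{l+1}$, the count is therefore at least $2^{(l-\sqrt l)^2}=n^{1-o(1)}$. ∎

**Proof of Proposition 4.** Up to $t_0$ the data are noiseless, so all estimates are exact at times in $[t_1,t_0]$. Together with rule (a) and (G2), this proves the claim about anchors.

*Step I. Exceptional rounds.* Greedy rounds up to $t_0$ are ordinary. Consider a later exceptional greedy round and its first pull of arm 1 at a state with $w=1$. By rule (a), this pull is at stage 1 or at a near-tie, so all earlier actions were 1. The unit then stays at $\langle1,1\rangle$ and receives arm 1 to the end. The round is therefore a step, and $K\le N(t)+n(t)$.

By (P4), the counter $n$ leaves an index in $\mathcal P$ only in a forced round. If $n(t)\ge n_0$, then (G4) gives
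$$n(t)^{1/(1+\nu)}\le n_0+N(t)\le3t^{\theta+\nu}.$$
So in all cases $n(t)\le9t^{\theta+2\nu}$, and $K\le t^{\theta+3\nu}$.

*Step II. Ordinary rounds.* Suppose round $j+1\le t$ is counted in $L^\circ_{k,s}$. By rule (a) it reaches the near-tie, and being ordinary it pulls arm 2 there. Rule (c) then gives
$$e_k(j)\le-g_{k,s}/2. \tag{7}$$

Suppose that $s\le j^{1-\zeta}$. Then stage $k$ is low at time $j$. Also $j\ge T_1$, since otherwise $s<t_0$ and $\mathcal I$ excludes this type. By (P3) and rule (b) the gate gets arm 2, a contradiction. Hence $j+1\le2s^{1+2\zeta}$, and (G3) gives
$$L^\circ_{k,s}\le2C_\nu s^\nu p_{k,s}\min\{t,s^{1+2\zeta}\}.$$

Since $\min\{t,s^{1+2\zeta}\}\le t^\theta s^{1-\theta+2\zeta}$, we obtain
$$\sum_sL^\circ_{k,s}w_{k,s}^2\le Ct^\theta\sum_ss^{\nu+2\zeta-2\sigma}=O(t^\theta).$$
An ordinary round contributes to $W_m$ only at a gate or a lever. This proves the upper bounds in (3). The lower bound follows from (G1).

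For (4), note that $\theta+a+\nu<1$. The sum is thus at most
$$C\sum_{s\le t}s^{\theta+a+\nu+2\zeta}+Ct\sum_{s>t}s^{\theta+a+\nu-1}\lesssim t^{\theta+a}.\qquad∎$$

**Proof of Proposition 5.** Let $F_m^2=\sum(x_mu+e_mw)^2$, summed over the active arm-1 samples at stage $m$. The anchors give $F_m^2\ge tx_m^2/4$. The forced responders give $F_m^2\ge t^{\theta-\nu}(x_m+e_m)^2$. Therefore
$$|x_m|\le2F_mt^{-1/2},\qquad|e_m|\le3F_mt^{(\nu-\theta)/2}. \tag{8}$$

We prove three claims by backward induction on $m$. The arm-2 estimate is exact, the arm-1 coefficient of $v$ lies in $[3/2,5/2]$, and $F_m\lesssim t^{\theta/2-c_m}$. By (8), the last claim implies
$$|x_m|\lesssim t^{-c_m-(1-\theta)/2},\qquad|e_m|\lesssim t^{-c_m}. \tag{9}$$
So every $x_m$ is polynomially small, as is $e_m$ for $2\le m<M$. Together with the bound on $e_M$ in Step I, this gives the inequalities of (P1) at each stage in turn.

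*Step I. The last stage.* The arm-2 samples are noiseless. A settled arm-1 sample is noisy only if $|v|\ge1$, so the coefficient of $v$ has error at most $1/2$. For the active block, the normal equations give
$$F_M^2=x_M\sum_{j\le t}u_{j,M}\eta_{j,M}+e_MZ_{n(t)}.$$
By (G4) and Proposition 4, $|Z_{n(t)}|\lesssim t^{\theta/2}$. Combining this with (8) and (G4) gives $F_M\lesssim1$.

At stages $m\ge2$, every state with $w\ne0$ has $|u|\le w$. The normal equation for $w$ therefore gives $|e_M-Z_{n(t)}/W_M|\le|x_M|\lesssim t^{-1/2}$. Since $|Z_{n(t)}|\le W_M/2$, we also get $|e_M|\le1/2+|x_M|$.

*Step II. From stage $m$ to stage $m-1$.* By the claims at stage $m$, the fitted value $\hat V_{t,m}$ is exact at $\langle-1,w\rangle$ and at $[v]$ for $v<0$. Every arm-2 transition leads to such a state, so the arm-2 estimate at stage $m-1$ is exact. The arm-1 coefficient of $v$ is a weighted average of $2$ and the corresponding coefficient at stage $m$.

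An active arm-1 sample with successor $\langle u',w'\rangle$ has response
$$y=\max\{x_mu'+e_mw',-u'\}.$$
If the successor is a near-tie, put $\delta=\max\{e_m,-u'\}$, so that $|y-\delta|\le|x_m|$. Otherwise put $\delta=0$, so that $|y-\delta|\le|x_m|+|e_m|w'$. In the second case, $w'\ne0$ only in exceptional rounds or at levers. By (3), (4) and (9),
$$\|y-\delta\|\le|x_m|\sqrt t+|e_m|t^{\theta/2+2\nu}\lesssim t^{\theta/2-c_m},$$
$$\|\delta\|\le|e_m|\Big(K+\sum_sL^\circ_{m,s}\Big)^{1/2}\lesssim t^{\theta/2+\lambda_m-c_m}=t^{\theta/2-c_{m-1}}.$$
Since $F_{m-1}\le\|y\|$, the backward induction is complete.

*Step III. The remainders.* The normal equation for $w$ at stage $m-1$ is the second identity in (5), with
$$r_{m-1}=\frac{\sum w(y-\delta)}{W_{m-1}}-x_{m-1}\frac{\sum uw}{W_{m-1}}.$$
By Cauchy–Schwarz and (3), the first term has absolute value $\lesssim t^{-c_m}$.

For $m\ge3$, the second term has absolute value at most $|x_{m-1}|$. This is $\lesssim t^{-c_m}$ by (9), because $\lambda_m<(1-\theta)/2$.

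For $m=2$, a gate satisfies $uw=s^\tau w^2\le s^{\tau-2\lambda_k}$. So (4) gives $\sum|u|w\lesssim t^{\theta+\tau}$. The second term thus has absolute value $\lesssim t^{\tau_0+\tau-(1-\theta)/2}\le1$. ∎

**Proof of Proposition 6.** Propositions 4 and 5 apply at every time $j\in[t_0,t]$. In particular $|r_1(j)|\le j^{\tau/2}$. Define
$$G_s=L_{2,s}\,w_{2,s}\,g_{2,s}=L_{2,s}\,s^{\tau-2\lambda_2},\qquad G=\sum_sG_s .$$
These quantities are nondecreasing in time. By (5),
$$-e_1(j)\le G(j)/W_1(j)+j^{\tau/2}. \tag{10}$$

*Step I. Proof of (P2).* By (4) and the bound on $K$, we have $G\lesssim t^{\theta+\tau}$. Then (10) and (3) give $-e_1\lesssim t^\tau$. This implies (P2), because $C\zeta<\tau\sqrt\zeta$ for small $\zeta$.

*Step II. Underestimation moves backwards.* Call stage $k$ *very low* if $e_k\le-2t^{-(1-\zeta)b_k}$. We claim:

1. If $n(t)\in\mathcal P$, then stage $M$ is very low.
2. If $k\ge3$, $t\ge T_{k-1}$ and stage $k$ is low, then stage $k-1$ is very low.

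For the first claim, (G1) and $n(t)\ge n_0\ge N(t_0)$ give $t^{\theta-\nu}\le N(t_0)+n(t)\le2n(t)$. By (5) and (3),
$$e_M\le-\frac{(t^{\theta-\nu}/2)^{1/2}}{t^{\theta+4\nu}}+|r_M|\le-t^{-\theta/2-5\nu}.$$
This suffices, because $b_M=\theta/2+\sigma$.

For the second claim, take the scale $s\in[t^{1+\sqrt\zeta},2t^{1+\sqrt\zeta})$. By (P2) and rules (a) and (b), every greedy round of type $(k,s)$ in $(t/2,t]$ reached its near-tie. So $L_{k,s}\ge p_{k,s}t/8$ by (G3).

Since stage $k$ is low, every term of the sum in (5) is nonpositive, and $\max\{e_k,-g_{k,s}\}\le-g_{k,s}/2$ for this $s$. By (2), $p_{k,s}w_{k,s}g_{k,s}=p_0s^{\theta-1+\sigma-b_{k-1}}$, and the exponent lies in $(-2,0)$. Hence
$$e_{k-1}\le-c\,t^{\sigma-b_{k-1}-2\sqrt\zeta-4\nu}+t^{-c_k+C\zeta}\le-t^{\sigma/2-b_{k-1}},$$
where we used $c_k>b_{k-1}$. For small $\zeta$, this makes stage $k-1$ very low.

*Step III. Proof of (P3).* Let $t\ge T_1$ and suppose some stage is low. By Step II, stage 2 is low. We show that $G$ is large and that little of it comes from small scales.

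Take the scale $s\in[t,2t)$. Suppose first that $e_1(j)>-s^\tau/2$ whenever $t/2<j+1\le t$. Then the gate was open throughout this window, and (G3) gives $G\ge G_s\ge ct^{\theta+\tau}$. Otherwise $e_1(j)\le-s^\tau/2$ for some such $j$, and (10) gives $G\ge G(j)\ge W_1(j)(s^\tau/2-j^{\tau/2})$. In both cases,
$$G\ge c\,t^{\theta+\tau-\nu}. \tag{11}$$

Now take any scale $s\le t^{1-\zeta}$. Let $j+1\le t$ be the last round counted in $L^\circ_{2,s}$, if there is one. By rule (b), (7) and (5) at time $j$,
$$-\tfrac32s^\tau\le e_1(j)\le-\frac{G_s(j)}{2W_1(j)}+j^{\tau/2}.$$
Therefore $G_s(j)\le5t^{\theta+4\nu+\tau(1-\zeta)}$. After round $j+1$, or throughout if there is no such round, only exceptional rounds increase $G_s$. Each round adds at most 1. Since $\tau\zeta>5\nu$,
$$\sum_{s\le t^{1-\zeta}}G_s\le K+\big(5t^{\theta+4\nu+\tau(1-\zeta)}+1\big)\log_2t=o(t^{\theta+\tau-\nu}).$$

Comparing with (11), the scales $s>t^{1-\zeta}$ carry at least half of $G$. For these scales, $\max\{e_2,-g_{2,s}\}\le-g_{2,s}/2$ because stage 2 is low. The other terms of (5) are nonpositive. Thus
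$$e_1\le-\frac G{4W_1}+t^{\tau/2}\le-c\,t^{\tau-5\nu}+t^{\tau/2}<-2t^{\tau(1-\zeta)}.$$

*Step IV. Proof of (P4).* Suppose $n(t)\in\mathcal P$ and round $t+1$ is greedy. By Step II, every stage $k\ge2$ with $t\ge T_k$ is very low. Only three kinds of unit could make round $t+1$ a step.

- *Type $(k,s)$ with $s>t^{1-\zeta}$.* On $\mathcal I$, its arrival implies $t\ge T_k$. Then $e_k\le-2g_{k,s}$, so the near-tie gets arm 2 by rule (c).
- *Type $(k,s)$ with $s\le t^{1-\zeta}$.* On $\mathcal I$, its arrival implies $t\ge T_1$. The gate then gets arm 2 by (P3) and rule (b).
- *Type $\langle1,1\rangle$ or $\langle-1,1\rangle$.* Again $t\ge T_1$, so $e_1<-2$ by (P3). Since $|x_1|\le1/2$, arm 2 is pulled at stage 1.

In no case is the round a step. ∎
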